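# A One-Lemma Proof of Information Monotonicity for LLM-Contaminated Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers who copy from a large language model (LLM) can agree with one another without contributing any judgment of their own. Zhang, Pang, Zhu, and Liu (2025) counter this with the conditioned correlated agreement mechanism, and their main theorem states that it is approximately information monotone. We derive this theorem from one elementary lemma: a worker's score changes little if she replaces her LLM's answer with a label she samples herself. The lemma follows from a two-term identity, with one term for each assumption of the theorem. The proof also removes the error term that is cubic in the number of labels.

## 1 Introduction

Peer prediction evaluates workers by comparing their answers, so it needs no ground truth. However, it can reward the wrong kind of agreement when workers share a cheap source such as an LLM. The *conditioned correlated agreement (CA) mechanism* of Zhang et al. [2025] lets the requester query an LLM too, and rewards only the agreement that remains given its answer. Their Theorem 4.3 gives conditions under which no manipulation gains much over truth-telling and shirking strictly loses.

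The expected score is a bonus minus a penalty. The original proof, which is the only one we know, changes the signal distributions of both workers at once. It proves two approximate factorization lemmas, uses one to bound the bonus from above, and applies the other twice to bound the penalty, a product of two marginals, from below.

*Do the bonus and the penalty need separate estimates?* We show that they do not, if we **change one worker's strategy at a time**. With the peer held fixed, the whole score is the expectation of a single bounded function. One short computation then bounds what the LLM's answer is worth to the worker. Applying this bound twice controls arbitrary manipulation, and applying it once controls shirking.

## 2 Related Work

Peer prediction originates with Miller et al. [2005], and the bonus-minus-penalty score with Dasgupta and Ghosh [2013]. Shnayder et al. [2016] introduce the CA mechanism. Our display (3) is their argument for the optimality of truth-telling, and Kong and Schoenebeck [2019] identify its value as a total variation mutual information.

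Gao et al. [2016] show that cheap signals can defeat peer prediction, and Kong and Schoenebeck [2018] respond by conditioning on them. Our model, mechanism, and assumptions are those of Zhang et al. [2025]. More recently, Yu and Zhang [2026] audit reports against cheap signals. Their results concern a different mechanism, and their guarantee for general strategies assumes exactly independent sources.

Replacing variables by independent copies one at a time is the standard hybrid argument [Goldwasser and Micali, 1984]. The principle that a nearly independent signal has little value appears for zero-sum games in Pęski et al. [2019]. The closest argument is the original one. It reaches the same comparison quantity as ours, and its Lemma D.2 also adds and subtracts a product of conditional marginals. In contrast, we treat that quantity as the score of a strategy profile and reach it by two unilateral deviations, which leaves no penalty estimate to make.

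## 3 Model

We recall the setting of Zhang et al. [2025]. Questions are i.i.d., and labels lie in a finite set $\Sigma$. An agent's expected score is an average over her peers, so it suffices to consider one pair of agents $i,j$.

**Signals** A question has a ground truth $Y$, full-effort signals $X_i,X_j$, and cheap signals $Z_i,Z_j$. The principal observes a signal $Z$. All of these take values in $\Sigma$. For a fixed $z$, we write $P(\cdot)=\Pr(\cdot\mid Z=z)$ and $x=(x_i,x_j)$. Conditioning events of probability zero are omitted throughout. In the model, the full-effort signals are linked to the cheap signals only through $Y$, so that

$$P(x,z_i,z_j\mid y)=P(x\mid y)\,P(z_i,z_j\mid y).\tag{1}$$

**Strategies** Agent $i$ reports $\theta_i(X_i,Z_i)$, possibly using private randomness. *Truth-telling*, denoted $\tau$, reports $X_i$. A *no-effort* strategy $\mu_i$ ignores $X_i$. A *lazy-reporting* strategy $\nu_i$ plays $\tau$ with some probability $p_i<1$ and a no-effort strategy otherwise.

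**Scores** The principal uses the scoring function

$$T_\Delta(x_i,x_j,z)=\mathbf 1[\Delta_{x,z}>0],\qquad \Delta_{x,z}=P(x_i,x_j)-P(x_i)P(x_j).$$

The bonus applies $T_\Delta$ to the two reports on one question. The penalty applies it to reports on two distinct questions with the same value of $Z$. Averaging over the agents' private randomness, let

$$t(x,z_i,z_j)=\mathbb E\,T_\Delta\big(\theta_i(x_i,z_i),\theta_j(x_j,z_j),z\big)\in[0,1].$$

The expected score is $S=\sum_z\Pr(Z=z)\,S^z$, where

$$S^z(\theta_i,\theta_j)=\sum_{x,z_i,z_j}\big[P(x,z_i,z_j)-P(x_i,z_i)P(x_j,z_j)\big]\,t(x,z_i,z_j).\tag{2}$$

It is linear in each agent's strategy. Finally, the conditional total variation mutual information is

$$I_{\mathrm{TVD}}(X_i;X_j\mid Z)=\sum_z\Pr(Z=z)\sum_x|\Delta_{x,z}|.$$

### 3.1 Objectives and Problem Statement

**Definition 3.1.** The mechanism is *$\gamma$-information monotone* if:

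- **(a)** $S(\theta_i,\theta_j)\le S(\tau,\tau)+\gamma$ for all strategies $\theta_i,\theta_j$.
- **(b)** $S(\mu_i,\theta_j)<S(\tau,\tau)$ for every no-effort $\mu_i$ and every $\theta_j$.
- **(c)** $S(\nu_i,\theta_j)<S(\tau,\tau)$ for every lazy-reporting $\nu_i$ and every truthful or lazy-reporting $\theta_j$.

The original definition leaves the peer's strategy implicit. We have made it explicit, following the original analysis, which allows arbitrary peers in (a) and (b) and obtains (c) by convexity. Proposition 4.5 shows that (c) is false for arbitrary peers, and that our proof covers every peer for which it is true.

## 4 Our Method

The argument has two steps.

**Simulate the cheap signal.** Fix $z$. Given $\theta_i$, the *simulated strategy* $\bar\theta_i$ privately draws a fresh label $Z_i'$ from the distribution $P(z_i)$ and reports $\theta_i(X_i,Z_i')$. We show that this barely changes the score, whatever the peer does. Simulation is only a device for analyzing $S^z$, so agents need not observe $Z$.

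**Score the simulated strategies.** If both agents simulate, no cheap signal is used, and truth-telling is optimal as in the ordinary CA mechanism. If a no-effort agent simulates, she reports pure noise and scores zero.

### 4.1 Theoretical Insights

The following are the assumptions of Zhang et al. [2025]. Each is required for every $z$ and all values of the other variables.

**Assumption 4.1.** $|P(z_i,y)-P(z_i)P(y)|\le\epsilon_i$, and likewise for $j$ with $\epsilon_j$.

**Assumption 4.2.** $|P(z_i,z_j\mid y)-P(z_i\mid y)P(z_j\mid y)|\le\epsilon$.

Define

$$\delta_i=\left(\tfrac{\epsilon}{2}+\epsilon_i\right)|\Sigma|^2,\qquad \delta_j=\left(\tfrac{\epsilon}{2}+\epsilon_j\right)|\Sigma|^2,$$

and recall the original error term

$$\hat\epsilon=(\epsilon+\epsilon_i+\epsilon_j)|\Sigma|^2+(\epsilon_i+\epsilon_j)|\Sigma|^3.$$

**Theorem 4.3.** *Suppose that $T_\Delta$ is known and Assumptions 4.1 and 4.2 hold. If $I_{\mathrm{TVD}}(X_i;X_j\mid Z)>2\max(\delta_i,\delta_j)$, then the conditioned CA mechanism is $(\delta_i+\delta_j)$-information monotone. In particular, it is $\hat\epsilon$-information monotone whenever $I_{\mathrm{TVD}}(X_i;X_j\mid Z)>\hat\epsilon$.*

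The complete proof is in Appendix A.1. The last sentence is the theorem of Zhang et al. It follows from the preceding one because each of $2\delta_i$, $2\delta_j$, and $\delta_i+\delta_j$ is at most $\hat\epsilon$. Indeed, $\delta_i+\delta_j$ is exactly $\hat\epsilon$ without its cubic term.

*Remark 4.4.* Since $T_\Delta$ takes values in $\{0,1\}$, the truthful score is $\frac12I_{\mathrm{TVD}}$. The original proof equates it with $I_{\mathrm{TVD}}$, so its final step as written needs $I_{\mathrm{TVD}}>2\hat\epsilon$. Theorem 4.3 confirms that the stated threshold $\hat\epsilon$ suffices.

Our proof gives the inequality in (c) for every peer with $S(\tau,\theta_j)\le S(\tau,\tau)$. We next record that this condition is **necessary**. The result explains Definition 3.1 and is not used to prove the theorem.

**Proposition 4.5.** *If $S(\tau,\theta_j)>S(\tau,\tau)$, then $S(\nu_i,\theta_j)>S(\tau,\tau)$ for some lazy-reporting $\nu_i$. This can happen under Assumptions 4.1 and 4.2 even when $I_{\mathrm{TVD}}(X_i;X_j\mid Z)>\hat\epsilon$.*

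The idea is that a peer can gain slightly by blending her two signals, and this gain can outweigh very infrequent shirking. Appendix A.2 gives an example.

## 5 Conclusion

The guarantee for the conditioned CA mechanism rests on one fact: against any peer, an agent's cheap signal is worth at most $\delta_i$ more than a label she samples herself. This yields both parts of the original theorem with a smaller error. We have not weakened Assumptions 4.1 and 4.2, which Zhang et al. found restrictive on real data. Whether a similar reduction works under weaker assumptions is a natural next question.

## References

- A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*, 2013.
- A. Gao, J. R. Wright, and K. Leyton-Brown. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042, 2016.
- S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28(2), 1984.
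- Y. Kong and G. Schoenebeck. Eliciting expertise without verification. *EC*, 2018.
- Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019.
- N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.
- M. Pęski, F. Gensbittel, and J. Renault. Value-based distance between the information structures. arXiv:1908.01008, 2019.
- V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. *EC*, 2016. arXiv:1603.03151.
- F.-Y. Yu and Yuang Zhang. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.
- Yichi Zhang, J. Pang, Z. Zhu, and Y. Liu. Evaluating LLM-contaminated crowdsourcing data without ground truth. *NeurIPS*, 2025. arXiv:2506.06991.

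## A Proofs

### A.1 Sufficiency of the Assumptions

*Proof of Theorem 4.3.* We use one estimate, proved directly afterwards.

**Lemma A.1.** *For every $z$ and all strategies, $S^z(\theta_i,\theta_j)\le S^z(\bar\theta_i,\theta_j)+\delta_i$. Symmetrically, $S^z(\theta_i,\theta_j)\le S^z(\theta_i,\bar\theta_j)+\delta_j$.*

**Arbitrary strategies.** For the profile $(\bar\theta_i,\bar\theta_j)$, the function $t\in[0,1]$ in (2) depends only on $x$. Hence

$$S^z(\bar\theta_i,\bar\theta_j)=\sum_x\Delta_{x,z}\,t(x)\le\sum_x\max(\Delta_{x,z},0)=S^z(\tau,\tau).\tag{3}$$

Applying the lemma to $i$ and then to $j$ gives $S^z(\theta_i,\theta_j)\le S^z(\tau,\tau)+\delta_i+\delta_j$. Averaging over $z$ proves (a).

**No-effort strategies.** Since $\sum_x\Delta_{x,z}=0$, the last equality in (3) gives $S(\tau,\tau)=\frac12I_{\mathrm{TVD}}(X_i;X_j\mid Z)>\max(\delta_i,\delta_j)$. The strategy $\bar\mu_i$ ignores both of agent $i$'s signals, so its bonus equals its penalty and $S^z(\bar\mu_i,\theta_j)=0$. The lemma gives $S(\mu_i,\theta_j)\le\delta_i<S(\tau,\tau)$, which is (b).

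**Lazy-reporting strategies.** In the same way, $S(\tau,\mu_j)\le\delta_j<S(\tau,\tau)$. By linearity, every truthful or lazy-reporting peer satisfies $S(\tau,\theta_j)\le S(\tau,\tau)$. For any peer satisfying this inequality, (b) and $p_i<1$ give

$$S(\nu_i,\theta_j)=p_i\,S(\tau,\theta_j)+(1-p_i)\,S(\mu_i,\theta_j)<S(\tau,\tau).$$

This proves (c). ∎

*Proof of Lemma A.1.* Let $t$ correspond to $(\theta_i,\theta_j)$, and let

$$m(x_i,z_i)=\sum_{x_j,z_j}P(x_j,z_j)\,t(x,z_i,z_j)\in[0,1]$$

be the expected penalty when $\theta_i$ receives the input $(x_i,z_i)$. By (2), $S^z(\theta_i,\theta_j)$ is the mean of $t-m$ under $P(x,z_i,z_j)$. Simulation changes only how the input $z_i$ is drawn, so $S^z(\bar\theta_i,\theta_j)$ is the mean of the same function under $P(z_i)P(x,z_j)$. By (1),

$$S^z(\theta_i,\theta_j)-S^z(\bar\theta_i,\theta_j)=\sum_{y,x,z_i,z_j}P(x\mid y)\,\big[P(y,z_i,z_j)-P(z_i)P(y,z_j)\big]\,(t-m).$$

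Adding and subtracting $P(z_i,y)P(z_j\mid y)$, we write the bracket as

$$P(z_j\mid y)\,\underbrace{\big[P(z_i,y)-P(z_i)P(y)\big]}_{A}\;+\;P(y)\,\underbrace{\big[P(z_i,z_j\mid y)-P(z_i\mid y)P(z_j\mid y)\big]}_{B}.$$

The two assumptions say that $|A|\le\epsilon_i$ and $|B|\le\epsilon$. Since $\sum_{z_j}B=0$ and $m$ does not depend on $z_j$, we may replace $m$ by $\frac12$ in the $B$ term. As $|t-m|\le1$ and $|t-\frac12|\le\frac12$, the difference of scores is at most

$$\epsilon_i\sum_{y,z_i}\underbrace{\sum_{x,z_j}P(x\mid y)P(z_j\mid y)}_{=1}\;+\;\frac\epsilon2\sum_{z_i,z_j}\underbrace{\sum_{y,x}P(y)P(x\mid y)}_{=1}\;=\;\left(\epsilon_i+\frac\epsilon2\right)|\Sigma|^2=\delta_i.$$

We used nothing about $t$ except $0\le t\le1$, so exchanging $i$ and $j$ proves the second inequality. ∎

### A.2 Necessity of the Condition on the Peer

*Proof of Proposition 4.5.* The first claim follows by letting $p_i\to1$.

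For the second, let $\Sigma=\{0,1\}$, let $Z$ be constant, and let $Y$ be uniform. Given $Y$, draw the four signals independently. Each full-effort signal equals $Y$ with probability $3/4$. Each cheap signal equals $1$ with probability $Y/25$.

The assumptions hold with $\epsilon=0$ and $\epsilon_i=\epsilon_j=0.01$, so $\hat\epsilon=0.24$. The entries of $\Delta$ are $1/16$ on the diagonal and $-1/16$ off it. Thus $I_{\mathrm{TVD}}=0.25>\hat\epsilon$, and $T_\Delta$ rewards equal reports.

The score is therefore twice the covariance of the two reports. This equals $g_ig_j/2$, where

$$g=\Pr(\text{report }1\mid Y=1)-\Pr(\text{report }1\mid Y=0).$$

Truth-telling has $g=0.5$, whereas $\theta_j=\max(X_j,Z_j)$ has $g=0.51$. Hence $S(\tau,\theta_j)=0.1275>0.125=S(\tau,\tau)$. ∎
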